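# Bandit Convex Optimization on Non-Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization with bandit feedback on a compact set $S\subset\mathbb R^n$, against an oblivious sequence of bounded, convex, Lipschitz losses. The set need not be convex. We show that a Hedge algorithm with optimized exploration has regret $\tilde O(T^{(n+1)/(n+3)})$ on every such set. This exponent cannot be lowered, even for uniformly fat sets with fatness arbitrarily close to one. We then determine the minimax regret, up to logarithmic factors, for three families of sets. On a $C^2$ domain whose boundary has at most $k$ negative principal curvatures, and exactly $k$ somewhere, it is $T^{(k+2)/(k+4)}$, under a non-degeneracy condition needed only when $0<k<n-1$. On a convex body with a convex obstacle removed, it is determined by the cap covering numbers of the obstacle. On the mixed-integer points of a convex body in fixed dimension, it is $\sqrt T$, with only logarithmic dependence on the mesh in the upper bound. We make no claim of computational efficiency.

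## 1. Introduction

We consider a decision maker who picks, at each iteration $t$, a possibly random point $s^{(t)}$ of a known compact set $S\subset\mathbb R^n$. The decision maker pays $\ell^{(t)}(s^{(t)})$ and observes only this number. The losses are fixed in advance, and the regret at a known horizon $T\ge3$ is

$$R^{(T)}=\mathbb E\sum_{t=1}^T\ell^{(t)}(s^{(t)})-\min_{s\in S}\sum_{t=1}^T\ell^{(t)}(s).$$

**Assumption 1.** *The set $S$ is nonempty and lies in the closed Euclidean unit ball $B$. Each loss belongs to the class $\mathcal L$ of convex, 1-Lipschitz functions on $\mathbb R^n$ that take values in $[0,1]$ on $S$.*

We write $V_T(S)$ for the minimax regret under this assumption.

Krichene et al. (2015) showed that, with full information, convexity of the feasible set matters little. They call $S$ *$v$-uniformly fat* if each of its points lies in a convex subset holding at least a fraction $v$ of its volume. On such sets their Hedge algorithm has regret $O(\sqrt{T\log T})$ for Lipschitz losses, just as on convex sets. Their numerical example uses convex losses on a non-convex set, and they close by asking about bandit feedback.

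With bandit feedback, two extremes are understood. If only the Lipschitz property is used, the minimax exponent is $(n+1)/(n+2)$ (Kleinberg, 2004; Kleinberg et al., 2019). If both the losses and the set are convex, the regret is $\tilde O(\sqrt T)$ (Bubeck et al., 2015; Bubeck & Eldan, 2016; Hazan & Li, 2016; Bubeck et al., 2017; Lattimore, 2020). Recent work in that setting concerns efficiency and dependence on the dimension (He & Zhang, 2026; Rajaraman & Han, 2026).

For linear losses, $\sqrt T$ regret is possible on any compact set (Bubeck et al., 2012), and a point of the convex hull can be simulated by randomizing. This simulation fails for convex losses, whose values between feasible points can be neither earned nor observed. To our knowledge, the Lipschitz bound was the best available for convex losses on a general set.

We find the optimal exponent for this problem and show how it depends on the shape of $S$. Table 1 collects the results.

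| Losses | Assumptions on $S$ | Regret, up to logarithms | Source |
|---|---|---|---|
| Lipschitz | worst compact set | $T^{(n+1)/(n+2)}$ | Kleinberg et al. |
| convex | convex | $\sqrt T$ | Bubeck & Eldan |
| $\mathcal L$ | worst compact, or worst uniformly fat, set | $T^{(n+1)/(n+3)}$ | Theorem 1, Corollary 3 |
| $\mathcal L$ | mixed-integer points of a convex body | $\sqrt T$ | Corollary 2 |
| $\mathcal L$ | non-degenerate $C^2$ domain, $k$ concave directions | $T^{(k+2)/(k+4)}$ | Theorem 3 |
| $\mathcal L$ | convex body minus a convex obstacle | given by cap covers | Theorem 4 |

*Table 1. Minimax regret with bandit feedback, for sets with at least two points.*

For example, a planar $C^2$ domain has exponent $1/2$ if its boundary is nowhere concave, and $3/5$ otherwise. The results also separate two common sources of non-convexity. Integrality constraints cost only logarithmic factors in fixed dimension, while excluding a single round region produces the worst possible exponent.

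Section 2 reduces regret bounds to a testing property of $S$. Section 3 verifies this property for arbitrary sets, and Section 4 for unions of convex and integer pieces. Section 5 gives a lower bound, and Section 6 combines these tools.

Throughout, $c,C$ are positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

## 2. A General Regret Bound

The following property says that if a random loss has a point clearly better than a reference function $f$ predicts, then some fixed action reveals a discrepancy comparable to the cost of playing it.

**Definition 2.1 (Testability).** *Let $0<\epsilon\le1/3$. A finite set $A\subseteq S$ is $(\epsilon,\Gamma)$-testable if the following holds. Let $f:A\to[0,1]$ and $b\in\mathbb R$ satisfy $f\ge b+\epsilon$. Let $(s,g)$ be a finitely supported random element of $A\times\mathcal L$ with $g(s)\le b$. Then some $y\in A$ satisfies*

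$$\mathbb E\,(g(y)-f(y))^2\ \ge\ (f(y)-b)^2/\Gamma.$$

Note that $b\ge0$ here, so $\epsilon\le f-b\le1$.

**Lemma 1.** *Let $A$ be $(\epsilon,\Gamma)$-testable and set $\eta=\epsilon/(2\Gamma\log(1/\epsilon))$. For every $f:A\to[0,1]$ and every finitely supported random pair $(s,g)\in A\times\mathcal L$, some $y\in A$ satisfies*

$$f(y)-\mathbb E\,g(s)\le2\epsilon+\eta^{-1}\,\mathbb E\,(g(y)-f(y))^2 .$$

*Proof.* Let $m=\min_Af$, $G=m-g(s)$ and $\mu=\mathbb EG$. If $\mu\le2\epsilon$, take a minimizer of $f$. Otherwise

$$\mu/2\le\mu-\epsilon\le\int_\epsilon^1\mathbb P(G\ge\theta)\,d\theta,$$

so some $\theta\in[\epsilon,1]$ has $\theta\,\mathbb P(G\ge\theta)\ge\mu/(2\log(1/\epsilon))$. Apply testability with $b=m-\theta$ to the law of $(s,g)$ given $G\ge\theta$. The resulting $y$ satisfies

$$\mathbb E(g(y)-f(y))^2\ge\frac{\mathbb P(G\ge\theta)}{\Gamma}(f(y)-m+\theta)^2\ge\frac{\eta\mu}{\epsilon}(f(y)-m+\theta).$$

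Since $\mu,\theta\ge\epsilon$, the right side is at least $\eta(f(y)-m+\mu)=\eta(f(y)-\mathbb Eg(s))$. □

To turn this into an algorithm we use exploration by optimization (Lattimore & Szepesvári, 2020; Lattimore & György, 2021; Foster et al., 2022). This step is known, and we include a proof for completeness.

Let $x$ be a distribution on $A$ with full support. A *plan* consists of a distribution $\pi$ on $A$ and, for each $y\in A$ and $z\in\{0,1\}$, a distribution $q_{y,z}\ge x/2$ on $A$. Define

$$\Psi_x(\pi,q;s,\ell)=\sum_{y\in A}\pi(y)\Big[\ell(y)-\ell(s)-\frac1\eta\,\mathbb E_{z\sim\mathrm{Ber}(\ell(y))}\log\frac{q_{y,z}(s)}{x(s)}\Big].$$

> **Algorithm 1.** Hedge with optimized exploration, on a finite set $A$ with learning rate $\eta$.
>
> Let $x^{(1)}$ be uniform on $A$. For $t=1,\dots,T$:
> 1. Choose a plan $(\pi,q)$ minimizing $\sup_{s\in A,\,\ell\in\mathcal L}\Psi_{x^{(t)}}(\pi,q;s,\ell)$.
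> 2. Play $y\sim\pi$, observe $\ell^{(t)}(y)$, and draw $z\sim\mathrm{Ber}(\ell^{(t)}(y))$.
> 3. Set $\hat\ell^{(t)}=-\eta^{-1}\log(q_{y,z}/x^{(t)})$ and $x^{(t+1)}=x^{(t)}\exp(-\eta\hat\ell^{(t)})=q_{y,z}$.

**Lemma 2.** *Suppose that $A$ is $(\epsilon,\Gamma)$-testable and that every point of $S$ is within distance $\delta$ of $A$. With $\eta$ as in Lemma 1, Algorithm 1 guarantees*

$$R^{(T)}\le(2\epsilon+\delta)T+\frac{2\Gamma}{\epsilon}\log(1/\epsilon)\log|A|. \tag{1}$$

*Proof.* We first show that the minimum in step 1 is at most $2\epsilon$. In the variables $\pi(y)$ and $w_{y,z}(s)=\pi(y)q_{y,z}(s)$, the plans form a compact convex set. The function $\Psi_x$ is convex on this set because $-\pi\log(w/\pi)$ is jointly convex. It is continuous because the logarithms are bounded. By the minimax theorem (Fan, 1953), it suffices to find, for each finitely supported law of $(s,\ell)$, a plan with $\mathbb E\Psi_x\le2\epsilon$.

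Put $f=\mathbb E\ell$ and $g=\mathbb E[\ell\mid s]$. Then $g\in\mathcal L$ and $\mathbb Eg(s)=\mathbb E\ell(s)$. Let $\pi$ be the point mass at the action $y$ given by Lemma 1. Let $r_z$ be the conditional law of $s$ given $z\sim\mathrm{Ber}(\ell(y))$, and take $q_{y,z}=(x+r_z)/2$. Concavity of the logarithm, nonnegativity of relative entropy and Pinsker's inequality give

$$\mathbb E\log\frac{q_{y,z}(s)}{x(s)}\ge\frac12\,\mathbb E\log\frac{r_z(s)}{x(s)}\ge\frac12I(s;z)\ge\mathbb E(g(y)-f(y))^2,$$

where $I$ denotes mutual information. Hence $\mathbb E\Psi_x\le2\epsilon$.

Now sum the inequalities $\Psi_{x^{(t)}}\le2\epsilon$ along the run. For each $s\in A$,

$$\mathbb E\sum_t\big(\ell^{(t)}(s^{(t)})-\ell^{(t)}(s)\big)\le2\epsilon T+\frac1\eta\,\mathbb E\log\frac{x^{(T+1)}(s)}{x^{(1)}(s)}\le2\epsilon T+\frac{\log|A|}{\eta}.$$

Moving the comparator from $A$ to $S$ costs at most $\delta T$. □

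## 3. Regret on Arbitrary Compact Sets

Existing exploration schemes for convex losses query points on segments between candidate minimizers. On a general set these points may be infeasible, so we query the candidates themselves. We show that if many candidates reveal nothing about one another, then they must be in convex position with a definite margin. A ball has room for only a few such points.

### 3.1. Hidden Minimizers Are in Convex Position

Call $s_1,\dots,s_M$ *$\gamma$-exposed* if there are unit vectors $u_1,\dots,u_M$ with $\langle u_j,s_j-s_i\rangle\ge\gamma$ for all $i\ne j$. Set $\sigma=1/(6(n+1))$.

**Lemma 3.** *Let $M\ge2$, $\Delta>0$ and $g_1,\dots,g_M\in\mathcal L$. Suppose that*

$$g_i(s_i)\le b,\qquad (1-\sigma)\Delta\le g_i(s_j)-b\le(1+2\sigma)\Delta\quad(i\ne j).$$

*Then $s_1,\dots,s_M$ are $\frac{\Delta}{2(n+1)}$-exposed.*

*Proof.* Fix $j$. For $i\ne j$, let $v_i$ be a subgradient of $g_i$ at $s_j$, so that $\|v_i\|\le1$. For every $k$,

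$$\langle v_i,s_k-s_j\rangle\le g_i(s_k)-g_i(s_j)\le3\sigma\Delta .$$

For $k=i$ the middle term is at most $-(1-\sigma)\Delta$. Thus, for $k\ne j$, the affine function

$$\phi_k(v)=3\sigma\Delta+\langle v,s_j-s_k\rangle$$

is nonnegative on $U=\operatorname{conv}\{v_i:i\ne j\}$, and $\phi_k(v_k)\ge\Delta$.

Let $\bar v$ be the centroid of $U$, taken with respect to volume in its affine hull. Minkowski's centroid inequality states that $\bar v+(\bar v-v)/n\in U$ for every $v\in U$. So $\bar v$ is a convex combination of $v_k$, with weight $1/(n+1)$, and another point of $U$. It follows that $\phi_k(\bar v)\ge\Delta/(n+1)$, that is,

$$\langle\bar v,s_j-s_k\rangle\ge\frac{\Delta}{2(n+1)}\qquad\text{for all }k\ne j.$$

Since $0<\|\bar v\|\le1$, we may take $u_j=\bar v/\|\bar v\|$. □

The plain average of the $v_i$ would lose a factor of order $M$. The centroid loses only $n+1$, however many candidates there are.

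The next lemma uses the projection argument of Dudley (1974) and Bronshteyn & Ivanov (1975).

**Lemma 4.** *For $0<\gamma\le1$, a $\gamma$-exposed subset of $B$ has at most $2n(1+\sqrt{2/\gamma})^{n-1}$ points.*

*Proof.* Choose $t_j\ge1$ so that $z_j=s_j+t_ju_j$ has norm 2. Since $\|a+a'\|^2\ge4\langle a,a'\rangle$,

$$\|z_i-z_j\|^2\ge4\langle s_i-s_j,\ t_iu_i-t_ju_j\rangle\ge8\gamma.$$

The open balls of radius $\rho=\sqrt{2\gamma}$ about the $z_j$ are therefore disjoint. They lie in the shell with radii $2\pm\rho$, so their number is at most $((2+\rho)^n-(2-\rho)^n)/\rho^n\le2n(1+2/\rho)^{n-1}$. □

### 3.2. The Regret Bound

**Theorem 1 (Arbitrary compact sets).** *Under Assumption 1, Algorithm 1 with suitable $A$ and $\eta$ guarantees*

$$R^{(T)}\le C\,n\,T^{\frac{n+1}{n+3}}(\log T)^{\frac6{n+3}}.$$

*Proof.* Let $\epsilon\le1/3$, and let $A\subseteq S$ be an $\epsilon$-net with at most $(3/\epsilon)^n$ points. We verify testability. Take $f$, $b$ and $(s,g)$ as in Definition 2.1.

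Cover $[\epsilon,1]$ by $J\le Cn\log(1/\epsilon)$ intervals $[\Delta,(1+\sigma)\Delta)$ with $\Delta\ge\epsilon$. One of them contains $f(s)-b$ with probability at least $1/J$. Fix that interval. Let $A'$ be the set of $y\in A$ for which it contains $f(y)-b$, and let $\mathbb P'$ be the law of $(s,g)$ given $s\in A'$.

By Lemma 4, there is an integer $M$ with

$$2\le M\le3n\big(9(n+1)/\epsilon\big)^{(n-1)/2}$$

such that no $M$ points of $B$ are $\frac{\epsilon}{2(n+1)}$-exposed. We claim that some $y\in A'$ satisfies

$$\mathbb P'\big(|g(y)-f(y)|>\sigma\Delta\big)>\frac1{4M}. \tag{2}$$

Suppose not, and draw $2M$ independent pairs $(s_i,g_i)$ from $\mathbb P'$. Call an ordered pair of distinct indices $(i,j)$ *bad* if $|g_i(s_j)-f(s_j)|>\sigma\Delta$. Since $s_j$ is independent of $g_i$, the expected number of bad pairs is less than $M$. Fix an outcome with fewer than $M$ bad pairs and delete one index from each. At least $M$ indices remain, and they satisfy the hypotheses of Lemma 3. This contradicts the choice of $M$ and proves (2).

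As $f(y)-b\le2\Delta$, inequality (2) shows that $A$ is $(\epsilon,\Gamma)$-testable with $\Gamma=16MJ/\sigma^2$. Substituting in (1),

$$R^{(T)}\le3\epsilon T+Cn^3\,\epsilon\,\log^3(3/\epsilon)\Big(\frac{9(n+1)}\epsilon\Big)^{\frac{n+3}2}.$$

Take $\epsilon=9(n+1)(n^3\log^3T/T)^{2/(n+3)}$. If $\epsilon\le1/3$, then $\log(3/\epsilon)\le\log T$ and the bound is at most $C\epsilon T$. If $\epsilon>1/3$, the trivial bound $R^{(T)}\le T$ gives the same conclusion. Finally, $n^{6/(n+3)}$ is bounded. □

**Remark 1.** Comparing candidate losses at one another's minimizers is the approach of Bubeck et al. (2015) in dimension one, and of Bakhtiari et al. (2025) for Thompson sampling. Lemma 3 is the additional step that yields the sharp exponent in every dimension.

## 4. Regret on Unions of Convex and Integer Pieces

A *piece of resolution $Q\ge2$* is the image, under an invertible affine map, of a nonempty set $K\cap\mathbb Z^n$ with $K\subseteq QB$ convex. Convex sets are approximated by fine pieces, so one argument covers both continuous and integer variables.

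We use two classical facts in dimensions $1\le d\le n$.

- **Flatness** (Khinchin; see Barvinok, 2002, Chapter VII). If a convex body in $\mathbb R^d$ contains no point of $\mathbb Z^d$, then some nonzero integer linear form varies by at most $C_d$ on it.
- **Shallow cuts** (see Grötschel et al., 1988, Chapter 3). The set $\{s\in\mathbb R^d:\|s\|\le4n,\ s_1\le2\}$ lies in an ellipsoid whose volume is at most $1-c_n$ times that of the ball of radius $4n$.

The proof below combines them as in algorithms for integer programming (Lenstra, 1983; Grötschel et al., 1988). The relation it establishes is a set version of the one behind the kernels of Bubeck et al. (2017). Hazan & Li (2016) also test convex losses on grids in ellipsoids. Set $\lambda=1/(16n^2)$.

**Lemma 5.** *Let $\nu$ be a probability measure on a piece $P$ of resolution $Q$. There is a nonempty $X\subseteq P$ with $|X|\le C_n$ such that, for every $y\in X$,*

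$$\nu\{s:\ y\in\lambda s+(1-\lambda)\operatorname{conv}X\}\ \ge\ c_n/\log Q .$$

*Proof.* By affine invariance, assume $P=K\cap\mathbb Z^n$. We shrink a set $Y\subseteq P$ in phases, starting from $Y=P$.

At the start of a phase, let $m=\nu(Y)$, let $W$ be the affine hull of $Y$, and let $d=\dim W$. If $d=0$, return $X=Y$. Otherwise $\Lambda=W\cap\mathbb Z^n$ is a translate of a lattice of rank $d$. We maintain an ellipsoid $E\subset W$ containing $Y$, initially $W\cap QB$. At each step we use affine coordinates on $W$ in which $E$ is the ball of radius $4n$ about the origin.

Put $r=\lambda/6$, and let $\beta>0$ be a threshold fixed below. Repeatedly apply the first of the following rules that is applicable.

(a) *Some closed ball of radius $r$ in $W$ misses $\Lambda$.* By flatness and scaling, $E\cap\Lambda$ lies in at most $C_n$ parallel hyperplanes of $W$. Restrict $Y$ to the heaviest one and begin a new phase.

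(b) *Some unit vector $u$ has $\nu\{s\in Y:\langle u,s\rangle\ge2\}<\beta$.* Delete these points from $Y$, and replace $E$ by the ellipsoid given by the shallow cut.

(c) *Neither applies.* Stop.

Whenever (a) fails, we can form the following set $X$. Take an $r$-net of the ball of radius $1-r$ with at most $(3/r)^n$ points, and move each point by at most $r$ into $\Lambda$. Then $X$ lies in the unit ball, and its support function is at least $1-3r$ in each unit direction. So

$$\operatorname{conv}X\supseteq\{z:\|z\|\le1-\lambda/2\}. \tag{3}$$

In particular, $E$ then contains $d+1$ affinely independent integer points, and its $d$-volume in the original coordinates is at least $1/d!$. Its initial volume was at most $(2Q)^d$. Hence rule (b) is used at most $D=C_n\log Q$ times in a phase. Choose $\beta=m/(2D)$, so that these deletions remove at most half the mass. Rule (a) lowers the dimension and retains a fraction $c_n$ of the mass. Thus the procedure ends, with $m\ge c_n$ in every phase. This settles the case in which it ends with $d=0$.

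Suppose it ends by rule (c). The support function of $Y$ is at least 2 in every unit direction, so $\operatorname{conv}Y\subseteq K$ contains the unit ball. Hence $X\subseteq P$.

Given $y\in X$, write $y=\|y\|u$ with $u$ a unit vector. The points $s\in Y$ with $\langle u,s\rangle\ge2$ have mass at least $\beta\ge c_n/\log Q$. For each of them, using $\lambda^2\|s\|^2\le\lambda$ and $\|y\|\le1$,

$$\|y-\lambda s\|^2\le\|y\|^2-4\lambda\|y\|+\lambda\le1-3\lambda\le(1-\lambda)^3 .$$

So $z=(y-\lambda s)/(1-\lambda)$ has norm at most $\sqrt{1-\lambda}\le1-\lambda/2$. By (3), it belongs to $\operatorname{conv}X$. □

**Theorem 2 (Unions of pieces).** *Suppose that $S$ is within Hausdorff distance $\delta\in(0,1/2]$ of a union of $N$ pieces of resolution $Q$. Then*

$$V_T(S)\le C_n\Big(\delta T+\frac N\delta\log^3\frac{NQ}\delta\Big).$$

*Proof.* To each point $p$ of the union, assign a point $\bar p\in S$ within distance $\delta$. These points form a $2\delta$-net $A$ of $S$, with $|A|\le N(3Q)^n$. Let $\epsilon=5\delta/\lambda$. We may assume $\epsilon\le1/3$, since the bound is trivial otherwise.

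Take $f$, $b$ and $(s,g)$ as in Definition 2.1. For each $s\in A$, fix a point $p(s)$ of the union that was assigned to $s$. Some piece $P$ contains $p(s)$ with probability at least $1/N$. Apply Lemma 5 to the conditional law of $p(s)$ on $P$ to obtain $X$. Choose $y\in X$ maximizing $f(\bar y)$, and put $\Delta=f(\bar y)-b\ge\epsilon$.

With probability at least $c_n/(N\log Q)$, we have $y=\lambda p(s)+(1-\lambda)z$ for some $z\in\operatorname{conv}X$. We claim that on this event some $w\in X$ satisfies

$$|g(\bar w)-f(\bar w)|>\lambda\Delta/4. \tag{4}$$

If not, then $g\le b+\Delta+\lambda\Delta/4+\delta$ on $X$, and hence at $z$. Also $g(p(s))\le b+\delta$. Convexity gives

$$b+\Delta-\lambda\Delta/4-\delta\ \le\ g(y)\ \le\ b+(1-\lambda)\Delta+\lambda\Delta/4+\delta .$$

This forces $\Delta\le4\delta/\lambda<\epsilon$, a contradiction.

Since $|X|\le C_n$, one fixed $w$ satisfies (4) with probability at least $c_n/(N\log Q)$. Moreover $0<f(\bar w)-b\le\Delta$. So $A$ is $(\epsilon,C_nN\log Q)$-testable, and Lemma 2 applies. □

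Let $N_S(\delta)$ be the least number of convex sets whose union is within Hausdorff distance $\delta$ of $S$.

**Corollary 1.** *For $0<\delta\le1/4$,*

$$V_T(S)\le C_n\big(\delta T+N_S(\delta)\,\delta^{-1}\log^3(1/\delta)\big).$$

*Proof.* Replace each convex set $K$ by $(K+\delta B)\cap(\delta/\sqrt n)\mathbb Z^n$. This is a piece of resolution $3\sqrt n/\delta$, within Hausdorff distance $\delta$ of $K$. Apply Theorem 2 with $2\delta$, noting that $N_S(\delta)\le(3/\delta)^n$. □

**Corollary 2 (Mixed-integer sets).** *Let $S=K\cap(h\mathbb Z^j\times\mathbb R^{n-j})$, where $K\subseteq B$ is compact and convex, and $0<h\le1$. Then*

$$V_T(S)\le C_n\sqrt T\,\log^{3/2}(T/h).$$

*Proof.* Let $\delta=\sqrt{\log^3(T/h)/T}$, which we may assume is at most $1/2$. Enlarge $K$ by a ball of radius $\delta$ in the last $n-j$ coordinates only, and intersect it with $h\mathbb Z^j\times(\delta/\sqrt n)\mathbb Z^{n-j}$. The result is one piece of resolution $2\sqrt n/(h\delta)$, within Hausdorff distance $\delta$ of $S$. Apply Theorem 2. □

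## 5. A Lower Bound

The losses $\frac12\pm\frac12\langle u,s\rangle$, with independent random signs and $u$ along a diameter of $S$, give the standard bound

$$V_T(S)\ge c\,\operatorname{diam}(S)\sqrt T. \tag{5}$$

Larger bounds come from convex regions that touch $S$ in many places without entering it. Let $\Omega$ be a convex body with support function $H(u)=\max_{s\in\Omega}\langle u,s\rangle$. A *cap of width $\epsilon$* is a set $\{s\in\Omega:\langle u,s\rangle>H(u)-\epsilon\}$ with $\|u\|=1$. In the next lemma, caps play the part of arms in the usual bandit lower bound.

**Lemma 6.** *Suppose that the interior of $\Omega$ misses $S$. Let $\nu$ be a probability measure on $S\cap\Omega$ giving mass at most $1/\tau$ to every cap of width $\epsilon\le1$. If $\tau\ge\max(8,43T\epsilon^2)$, then $V_T(S)\ge\epsilon T/32$.*

*Proof.* For $p\in S\cap\Omega$, define the convex 1-Lipschitz functions

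$$f(s)=\max_{\|u\|=1}\big[\langle u,s\rangle-H(u)\big],\qquad g_p(s)=\max_{\|u\|=1}\big[\langle u,s\rangle-\max\{H(u),\langle u,p\rangle+\epsilon\}\big].$$

On $S$ we have $0\le f\le2$ and $f-\epsilon\le g_p\le f$. Also $g_p(p)\le-\epsilon$, so $p$ minimizes $g_p$ on $S$, with value $-\epsilon$.

Let $u$ attain the maximum defining $f(s)$. If $g_p(s)\ne f(s)$, then $p$ lies in the cap of width $\epsilon$ in direction $u$. Therefore

$$\nu\{p:g_p(s)\ne f(s)\}\le1/\tau\qquad\text{for every }s. \tag{6}$$

Let $\xi_1,\dots,\xi_T$ be independent, with density $\omega(\xi)=4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$. Fix an algorithm. Let $\mathbb P_0$ be the law of its interaction with the losses $\frac12+f/8+\xi_t$, and $\mathbb P_p$ the law with the losses $\frac12+g_p/8+\xi_t$. All these losses belong to $\mathcal L$.

Call a round *revealing* for $p$ if $g_p(s^{(t)})\ne f(s^{(t)})$. By (6), for some $p$ the $\mathbb P_0$-expected number of revealing rounds is at most $T/\tau$. Fix this $p$, and let $\mathcal E$ be the event that there are at most $m=\lfloor4T/\tau\rfloor$ revealing rounds. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge3/4$.

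Stop the interaction after the action, but before the observation, in revealing round number $m+1$. The stopped transcript determines $\mathcal E$. Since $\int((\sqrt\omega)')^2=4\pi^2$, the Hellinger affinity between $\omega$ and its shift by $a$ is at least $1-2\pi^2a^2$. So the two conditional laws of an observation have affinity at least $1-\epsilon^2/3$ in a revealing round, and they coincide in the other rounds.

By backward induction, the two laws of the stopped transcript have affinity at least $(1-\epsilon^2/3)^m\ge1-m\epsilon^2/3$. Their total variation distance is thus at most $\sqrt{2m\epsilon^2/3}\le\sqrt{8/129}<1/4$. Hence $\mathbb P_p(\mathcal E)\ge1/2$.

Under $\mathbb P_p$, each round has nonnegative regret against $p$, and each non-revealing round has regret at least $\epsilon/8$. As $m\le T/2$, the expected regret is at least $\epsilon T/32$. Some fixed realization of $(\xi_t)$ gives at least this value. □

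## 6. Matching Rates

### 6.1. Smooth Domains

A *$C^2$ domain* is a compact $n$-dimensional submanifold of $\mathbb R^n$ with $C^2$ boundary. We orient principal curvatures so that they are nonnegative for convex sets.

**Theorem 3 (Concave directions).** *Let $n\ge2$ and let $S\subseteq B$ be a $C^2$ domain. Let $k$ be the largest number of negative principal curvatures at a boundary point. If $0<k<n-1$, assume also that at least $n-1-k$ principal curvatures are strictly positive at every boundary point. Then*

$$c_S\,T^{\frac{k+2}{k+4}}\ \le\ V_T(S)\ \le\ C_S\,T^{\frac{k+2}{k+4}}(\log T)^{\frac6{k+4}}.$$

*Proof.* At a boundary point, choose orthonormal coordinates $(a,w,z)\in\mathbb R^k\times\mathbb R^{n-1-k}\times\mathbb R$ centered there. Let $z$ follow the outer normal, and let the $w$-axes be principal directions for the $n-1-k$ largest curvatures. In a small closed box $U$ about the origin,

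$$S\cap U=\{(a,w,z)\in U:z\le\varphi(a,w)\},$$

where $\varphi$ is $C^2$ and takes values in the middle half of the $z$-range. Positive curvatures correspond to negative eigenvalues of $\nabla^2\varphi$.

*Upper bound.* If $k=0$, then $\varphi$ is concave and $S\cap U$ is convex. If $k\ge1$, shrink $U$ so that $\nabla_w^2\varphi$ is uniformly negative definite. This condition is empty when $k=n-1$. By taking a Schur complement, there is a constant $L$ such that $\varphi(a,w)-L\|a-a_0\|^2$ is jointly concave for every $a_0$.

Divide the $a$-range into $O(\delta^{-k/2})$ boxes of diameter at most $\sqrt{\delta/L}$. For such a box $I$ with center $a_0$, the set

$$\{(a,w,z)\in U:\ a\in I,\ z\le\varphi(a,w)-L\|a-a_0\|^2\}$$

is a convex subset of $S$. For small $\delta$, every point of $S\cap U$ is within $\delta$ of one of these sets.

By compactness, $S$ is covered by finitely many boxes $U$ together with finitely many balls contained in $S$. Hence $N_S(\delta)\le C_S\delta^{-k/2}$. Apply Corollary 1 with $\delta=(\log^3T/T)^{2/(k+4)}$, absorbing small $T$ into the constant.

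*Lower bound.* For $k=0$, use (5). For $k\ge1$, work at a point with $k$ negative curvatures. At the origin, $\nabla_a^2\varphi$ is positive definite, $\nabla_w^2\varphi$ is negative definite, and the mixed block vanishes.

Shrink first the $w$-range and then the $a$-range. By the implicit function theorem, $\varphi(a,\cdot)$ has an interior maximizer $w(a)$, which is $C^1$ with $w(0)=0$. The function $\psi(a)=\varphi(a,w(a))$ has gradient $\nabla_a\varphi(a,w(a))$. So it is $C^2$, with Hessian $\nabla_a^2\varphi(0)$ at the origin, and we may assume it is strongly convex. When $k=n-1$, simply take $\psi=\varphi$.

The interior of the convex body $\Omega=\{(a,w,z)\in U:z\ge\psi(a)\}$ misses $S$. The points $p(a)=(a,w(a),\psi(a))$ lie in $S\cap\Omega$. Let $\nu$ be the law of $p(a)$, for $a$ uniform in a ball small enough that $p(a)\in\frac12U$.

The midpoint of $p(a)$ and $p(a')$ lies at least $c_S\|a-a'\|^2$ above the graph of $\psi$. Since $\psi$ is Lipschitz, $\Omega$ contains a ball of radius $c_S\|a-a'\|^2$ about this midpoint. If both points lie in one cap of width $\epsilon$, then so does the midpoint, and this radius must be less than $\epsilon$. Thus $\|a-a'\|\le C_S\sqrt\epsilon$, and every cap of width $\epsilon$ has mass at most $C_S\epsilon^{k/2}$. Lemma 6 now applies with $\epsilon=c_ST^{-2/(k+4)}$. □

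The lower bound used only a neighborhood of one boundary point. This shows that Theorem 1 is tight even on sets that are nearly convex in volume.

**Corollary 3 (Uniformly fat sets).** *For every $n\ge2$ and $v<1$, there is a $v$-uniformly fat compact set $S\subseteq B$ with $V_T(S)\ge c_S\,T^{(n+1)/(n+3)}$ for all $T\ge3$.*

*Proof.* For small $\kappa>0$, let

$$S=\{(a,z)\in\mathbb R^{n-1}\times\mathbb R:\ \|a\|\le\tfrac12,\ -\tfrac12\le z\le\kappa\|a\|^2\}.$$

A point $(a_0,z_0)\in S$ lies in the convex subset cut out by the tangent plane, $z\le\kappa(2\langle a_0,a\rangle-\|a_0\|^2)$. The right side is at least $-3\kappa/4$, so this subset holds at least a fraction $(2-3\kappa)/(2+\kappa)$ of the volume. That fraction exceeds $v$ for small $\kappa$. The lower bound argument of Theorem 3 applies at the origin with $k=n-1$. □

For $n=1$, the exponent in Theorem 1 is $1/2$, which is tight by (5).

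### 6.2. Convex Obstacles

For a convex body with one convex region removed, no smoothness is needed. Let $M_\Omega(\epsilon)$ be the least number of caps of width $\epsilon$ that cover the boundary $\partial\Omega$. It is finite and non-increasing in $\epsilon$.

**Theorem 4.** *Let $\Omega\subseteq K\subseteq B$ be convex bodies, let $S=K\setminus\operatorname{int}\Omega$, and put*

$$\epsilon_T=\inf\{\epsilon>0:M_\Omega(\epsilon)\le T\epsilon^2\}.$$

*Then, for all sufficiently large $T$,*

$$c_S\,\frac{\epsilon_TT}{\sqrt{\log T}}\ \le\ V_T(S)\ \le\ C_n\,\epsilon_TT\log^3T .$$

*Proof.* We have $\epsilon_T\ge T^{-1/2}$ and $\epsilon_T\to0$.

*Upper bound.* Let $\delta=2\epsilon_T$. For large $T$ this is smaller than both $1/4$ and the inradius of $\Omega$. Cover $\partial\Omega$ by at most $T\delta^2$ caps of width $\delta$, with directions $u_j$, and set

$$K_j=\{s\in K:\langle u_j,s\rangle\ge H(u_j)-\delta\}.$$

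The center $o$ of a largest ball in $\Omega$ belongs to no $K_j$. For $s\in S$, the segment $[o,s]$ meets $\partial\Omega$ in some cap $j$. Then $\langle u_j,\cdot\rangle$ increases along the segment, so $s\in K_j$. Conversely, a point of $K_j\cap\Omega$ reaches $\partial\Omega\subseteq S$ by moving at most $\delta$ in direction $u_j$. Hence $N_S(\delta)\le T\delta^2$, and Corollary 1 gives the bound.

*Lower bound.* Let $Y\subseteq\partial\Omega$ be an $(\epsilon_T/4)$-net with $\log|Y|\le C_n\log T$. If caps of width $\epsilon_T/4$ cover $Y$, then doubling their widths gives a cover of $\partial\Omega$. So covering $Y$ takes more than $T\epsilon_T^2/4$ such caps.

The integral covering number of a finite set $Y$ is at most $1+\log|Y|$ times its fractional covering number (Lovász, 1975). Linear programming duality therefore gives a probability measure on $Y$ under which every cap of width $\epsilon_T/4$ has mass at most $1/\tau$, where $\tau=c_nT\epsilon_T^2/\log T$ and $c_n\le1$. If $\tau\ge8$, apply Lemma 6 with $\epsilon=\sqrt{\tau/(43T)}\le\epsilon_T/4$. If $\tau<8$, the claim follows from (5). □

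## 7. Concluding Remarks

With full information, uniform fatness can stand in for convexity of the feasible set. With bandit feedback and convex Lipschitz losses it cannot: an arbitrarily shallow round dent raises the exponent from $1/2$ to $(n+1)/(n+3)$. Convexity of the losses still helps on every compact set, because no set has a larger exponent.

Several questions remain. We do not have a single geometric quantity that gives the rate for every compact set. We do not know whether the non-degeneracy condition in Theorem 3 can be dropped for infinitely smooth boundaries. Finally, Algorithm 1 keeps a finite net and solves a large convex program in each round. It would be valuable to reach the same rates with only a sampling or optimization oracle for $S$.
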